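# A Counting Proof of Uniform Convergence for Learning Binary Text Data

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Snoeck [2025] gave an agnostic uniform convergence theorem for next-token prediction from one binary text, assuming a source with finite context length and mixing time and a loss class of finite pseudo dimension. We prove it with a counting lemma and one Chernoff bound, using no coupling, symmetrization, or theorem about independent samples. The hypotheses and numerical constants are preserved. The conclusion is corrected by an additive term, common to all models, without which the original statement is false.

## 2 Introduction

Uniform convergence for dependent data is usually obtained by reduction to independent data. Yu [1994] compares a stationary mixing sequence with independent blocks, and Kuznetsov and Mohri [2017] extend this approach to non-stationary processes. Snoeck [2025, Theorem 4] takes a similar route for text. That proof couples separated windows of the text to stationary windows, verifies that the latter are jointly independent, and bounds the number of mismatches. It then invokes an i.i.d. theorem from Kearns and Schapire [1990]. The usual proof of such a theorem needs a ghost sample, random signs, a covering bound, an exponential inequality, and a union bound.

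We show that the last three steps suffice. For context length $m$ and mixing time $T$, Snoeck keeps one window every $(m+1)T$ tokens, although $T$ tokens are enough for mixing. The same text therefore offers about $m+1$ times as many usable windows. Since there are only $2^{m+1}$ possible windows, this factor pays for covering the loss class on its *entire domain*. Such a cover does not depend on the sample, so it remains only to control one fixed function at a time. That step does not need independence.

The ingredients are known, and we prove each one. The counting lemma is that of Vapnik and Chervonenkis [1971], Sauer [1972] and Shelah [1972]. Applying it to a whole Boolean cube [Natarajan, 1991] and to rounded functions [Haussler and Long, 1995] is standard. The exponential moment calculation follows Azuma [1967]. Agarwal and Duchi [2013] and Abélès et al. [2024] also treat separated observations as approximate martingale differences, in arguments based on online learning. Closest in outline is Lotfi et al. [2024], who combine Azuma's inequality with a union bound over a discrete class of language models, for a risk conditioned on the observed contexts. Our contribution is to show that this elementary approach reaches Snoeck's pseudo dimension bound in full. It relies on the finite vocabulary assumed in that theorem, and we do not claim that the bound is optimal.

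## 3 Preliminaries

We use the model of Snoeck [2025], with vocabulary $\mathcal V=\{0,1\}$. Write $v_{a:b}=(v_a,\dots,v_b)$, and call an element of $\mathcal V^{m+1}$ a *window*.

A target $f$ with context length $m$ is described by a function $F:\mathcal V^m\to[0,1]$. A **sample from $f$** starts with a context $v_{-m+1:0}$ drawn from an arbitrary distribution $\pi_0$. Given all earlier tokens, $v_t$ equals $1$ with probability $F(v_{t-m:t-1})$. Let $\pi$ be the stationary distribution of contexts. Let $\mu$, denoted $\pi^{(m+1)}$ by Snoeck, be the law of a context drawn from $\pi$ followed by its next token. We write $\mu(h)$ for the mean of $h$ under $\mu$.

Each model $g$ in the class $\mathcal G$ is likewise described by a function $G:\mathcal V^n\to[0,1]$, where $n\le m$. Its error is

$$er(f,g)=\mathop{\mathbb E}_{v_{1:m}\sim\pi}\left[\big(F(v_{1:m})-G(v_{m-n+1:m})\big)^2\right].$$

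Total variation distance is $d_{TV}(\nu,\mu)=\frac12\sum_x|\nu(x)-\mu(x)|$. Hence $|\nu(h)-\mu(h)|\le 2d_{TV}(\nu,\mu)$ whenever $|h|\le1$.

**Definition 1.** *A family of sets $\mathcal S$ **shatters** a set $A$ if every subset of $A$ has the form $S\cap A$ with $S\in\mathcal S$. The **pseudo dimension** of a class $\mathcal H$ of real functions is the largest size of a set shattered by the subgraphs $\{(x,r):h(x)\ge r\}$, $h\in\mathcal H$.*

## 4 Main Result

The loss of $g$ on a window $x$, and its empirical error on windows $X=(X^{(1)},\dots,X^{(M)})$, are

$$er_g(x)=G(x_{m-n+1:m})^2-2x_{m+1}G(x_{m-n+1:m})\in[-1,1],\qquad \hat{er}(X,g)=\frac1M\sum_{i=1}^M er_g(X^{(i)}).$$

Under $\mu$, the conditional mean of $x_{m+1}$ given $x_{1:m}$ is $F(x_{1:m})$. Expanding $(F-G)^2$ therefore identifies the quantity that $\hat{er}$ estimates.

**Observation 2.** *Put $C_f=\mathbb E_\pi[F^2]$. Then $\mu(er_g)=er(f,g)-C_f$ for every $g\in\mathcal G$.*

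The term $C_f$ is missing from the printed statement of Snoeck's theorem. Section 5 shows that it must be restored and that the learning guarantee is unaffected.

**Definition 3.** *Let $K_t(x,\cdot)$ be the law of the window $v_{s+t:s+t+m}$ when $f$ is run onward from $v_{s:s+m}=x$. This law does not depend on $s$. The **$\xi$-mixing time** of $f$ is*

$$T(\xi)=\min\left\{t\ge0:\ d_{TV}(K_t(x,\cdot),\mu)\le\xi\ \text{ for all }x\in\mathcal V^{m+1}\right\}.$$

If $t\le m$, starting from the all-zero and all-one windows gives laws with disjoint supports. Thus $T(\xi)\ge m+1$ for $\xi<1/2$, and the windows selected below do not overlap.

**Theorem 4.** *Let $\epsilon,\delta\in(0,1)$. Suppose that $er_{\mathcal G}=\{er_g:g\in\mathcal G\}$ has pseudo dimension $d$ and that $T(\epsilon/6)\le T$ for an integer $T$. From a sample $v_{1:M'}$ from $f$, with any initial distribution, take the subsample*

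$$X^{(i)}=v_{iT+1:iT+m+1},\qquad 1\le i\le M=\left\lfloor\frac{M'-m-1}{T}\right\rfloor.$$

*If*

$$M\ge\frac{144}{\epsilon^2}\left(d\ln\frac{2^{m+4}}{\epsilon}+\ln\frac2\delta\right),\tag{1}$$

*then*

$$\mathbb P\Big[\,\forall g\in\mathcal G:\ \big|\hat{er}(X,g)+C_f-er(f,g)\big|\le\epsilon\,\Big]\ge1-\delta.\tag{2}$$

*In particular, (2) holds under the hypotheses of Snoeck [2025, Theorem 4], namely $T(\epsilon\delta/6)\le T$ and*

$$M'\ge\frac{256(m+1)T}{\epsilon^2}\left(2d\ln\frac{32e}{\epsilon}+\ln\frac{18}{\delta}\right)+(m+1)T.\tag{3}$$

A non-integer bound $T$ can simply be rounded down. Snoeck's statement asks for the existence of a subsample. Ours is denser than the one in Snoeck's proof, and its positions are also fixed before the text is seen.

The proof rests on the fact that rounding leaves few distinct loss functions.

**Lemma 5.** *Round every value of every function in $er_{\mathcal G}$ down to the grid $\{-1+j\epsilon/3:j=0,1,2,\dots\}$. At most $(2^{m+4}/\epsilon)^d$ distinct functions result.*

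*Proof of Lemma 5.* We first recall the usual induction for Sauer's bound: a family $\mathcal S$ of subsets of an $N$-point set that shatters no $d+1$ points has at most $(N+1)^d$ members. If $N=0$ or $d=0$, it has at most one member. Otherwise, fix a point $p$ and define two families on the other $N-1$ points:

$$\mathcal A=\{S\setminus\{p\}:S\in\mathcal S\},\qquad \mathcal B=\{S\in\mathcal S:p\notin S,\ S\cup\{p\}\in\mathcal S\}.$$

The family $\mathcal A$ shatters no $d+1$ points. The family $\mathcal B$ shatters no $d$ points, since $\mathcal S$ would shatter those points together with $p$. By induction on $N$,

$$|\mathcal S|=|\mathcal A|+|\mathcal B|\le N^d+N^{d-1}\le(N+1)^d.$$

Now let $U=\mathcal V^{m+1}\times\{-1+j\epsilon/3:1\le j\le6/\epsilon\}$. The rounding of $er_g$ is determined by the set $\{(x,r)\in U:er_g(x)\ge r\}$. By Definition 1, these sets shatter no $d+1$ points. The lemma follows because $|U|+1\le 6\cdot2^{m+1}/\epsilon+1\le2^{m+4}/\epsilon$. □

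*Proof of Theorem 4.* Fix a function $h:\mathcal V^{m+1}\to[-1,1]$ and put $Y_i=h(X^{(i)})-\mu(h)$, so that $|Y_i|\le2$.

Let $\tau=T(\epsilon/6)$ and, for a given $i$, let $s=iT+1-\tau$. Since $s\ge(i-1)T+1$, the tokens $v_{1:s+m}$ determine $Y_1,\dots,Y_{i-1}$. Conditionally on these tokens, $X^{(i)}$ has law $K_\tau(v_{s:s+m},\cdot)$, which is within $\epsilon/6$ of $\mu$. Hence

$$\big|\mathbb E[Y_i\mid Y_1,\dots,Y_{i-1}]\big|\le\epsilon/3.$$

Take $\lambda=\epsilon/24$. Since $e^z\le1+z+z^2$ for $|z|\le1$, either choice of sign gives

$$\mathbb E\big[e^{\pm\lambda Y_i}\mid Y_1,\dots,Y_{i-1}\big]\le1+\frac{\lambda\epsilon}{3}+4\lambda^2=1+\frac{\epsilon^2}{48}\le e^{\epsilon^2/48}.$$

Applying this for $i=M,\dots,1$ yields $\mathbb E[e^{\pm\lambda\sum_iY_i}]\le e^{M\epsilon^2/48}$. By Markov's inequality,

$$\mathbb P\left[\Big|\frac1M\sum_{i=1}^Mh(X^{(i)})-\mu(h)\Big|>\frac{2\epsilon}3\right]\le2e^{M\epsilon^2/48-M\epsilon^2/36}=2e^{-M\epsilon^2/144}.$$

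Take a union bound over the rounded functions of Lemma 5, all of which have values in $[-1,1]$. By (1), outside an event of probability at most

$$2\left(2^{m+4}/\epsilon\right)^de^{-M\epsilon^2/144}\le\delta,$$

each has sample average within $2\epsilon/3$ of its $\mu$-mean. If $h$ is the rounding of $er_g$, then $er_g-h$ takes values in $[0,\epsilon/3]$, so its sample average and $\mu$-mean differ by at most $\epsilon/3$. Outside the same event, therefore, $|\hat{er}(X,g)-\mu(er_g)|\le\epsilon$ for all $g$. By Observation 2, this is (2).

Finally, assume Snoeck's hypotheses. Then $T(\epsilon/6)\le T(\epsilon\delta/6)\le T$. Put

$$B=\frac{m+1}{\epsilon^2}\left(2d\ln\frac{32e}{\epsilon}+\ln\frac{18}\delta\right)>1.$$

As $T\ge1$, condition (3) gives $M\ge\lfloor256B\rfloor\ge144B$. This implies (1), because $2^{m+4}/\epsilon\le(32e/\epsilon)^{m+1}$. □

## 5 Appendix: A Note on the Term $C_f$

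As printed, Snoeck's theorem bounds $|\hat{er}(X,g)-er(f,g)|$, with no $C_f$. That version is false. Let $F\equiv1/2$, and let $\mathcal G$ consist of the single model with $G\equiv0$. The tokens are independent fair bits, the mixing time is $m+1$, and $d=0$. Every subsample has $\hat{er}(X,g)=0$, while $er(f,g)=1/4$. For $\epsilon<1/4$, the printed event thus has probability zero at every sample length. Measuring the error on both coordinates of the probability vector only increases the gap to $1/2$.

Snoeck's Observation 2 discards $C_f$, which is legitimate there because that observation concerns only minimizers. The i.i.d. theorem invoked at the end of Snoeck's proof compares an empirical average with its mean, here $er(f,g)-C_f$. So (2) is also the statement that the original argument addresses.

The correction costs nothing for learning, since $C_f$ cancels whenever two models are compared. If $\hat g$ minimizes $\hat{er}(X,\cdot)$ to within $\gamma$, then on the event in (2),

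$$er(f,\hat g)\le\hat{er}(X,\hat g)+C_f+\epsilon\le\inf_{g\in\mathcal G}\hat{er}(X,g)+C_f+\epsilon+\gamma\le\inf_{g\in\mathcal G}er(f,g)+2\epsilon+\gamma.$$

The learner never needs to know $C_f$.
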